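# How Long Influence Lasts under Adam: Sharp Bounds on Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence functions (IF) predict how a model changes when its training data are re-weighted. Schioppa, Filippova, Titov and Zablotskaia attributed the fading of these predictions to parameter divergence. For SGD they bounded the divergence by an exponential of the integrated learning rate, and they left the extension to Adam to be checked. We determine how far that extension can go on noiseless least squares with Gaussian inputs in high dimension, where influence never fades under SGD. We prove that Adam is chaotic on this convex problem whenever $\beta_1^2<\beta_2$ and the learning rate $\eta$ exceeds an explicit multiple of the stabilising constant $\tau$: runs with different data weights separate at least exponentially, until their errors are orthogonal. We then find the sharp growth. For $\tau=0$, a small perturbation is amplified by $\beta_2^{-(1+o(1))t^2/8}$ in $t$ steps, so no exponential bound holds. Finally, the best possible first-order influence method predicts perturbations of size $\varepsilon$ for

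$$\Theta\Big(\sqrt{\log(1/\varepsilon)}+\frac{\log(1/\varepsilon)}{\log(2+\eta/\tau)}\Big)$$

steps, after which every such method fails.

## 1 Introduction and related work

IF [KL17, PLKS20] approximate the effect of re-weighting training data by a linear function of the weight $\varepsilon$. Schioppa et al. [SFTZ23] examined the assumptions behind this approximation and singled out *parameter divergence* as the one that cannot be repaired. Their Theorem 3 states that, for SGD on $A$-smooth losses,

$$\|\theta_{\varepsilon,T}-\theta_{0,T}\|\le C\varepsilon S\,(1+e^{2AS}),\qquad S=\sum_{t<T}\eta_t. \tag{1}$$

Their appendix outlines an extension to other optimizers and leaves its hypotheses to be verified for Adam [KB15]. They also report that influence on BERT fades faster with Adam than with SGD. Later experiments confirm that training is very sensitive to small perturbations [KARR25], and that even exact derivatives of training [IE25] can be reliable only over short windows [L+26].

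Existing lower bounds do not show that Adam itself causes such behaviour. Gradient steps of moderate size on smooth convex losses are non-expansive [HRS16]. Known examples of instability use negative curvature [Z+21], non-smoothness [BFGT20], or a loss designed against Nesterov's method [AK21]. Adam has limit cycles on quadratics [BW22] and oscillates at the edge of stability [C+22, FY26], but oscillating runs need not separate. The closest work on quadratics [LMXT26] studies RMSProp and Adam beyond the stability threshold and reports numerical evidence of chaos. We know of no earlier proof that typical runs of Adam are chaotic on a convex quadratic problem.

Our first contribution is such a proof (Theorem 1), and it covers the default hyper-parameters. Our second contribution is the sharp replacement for (1) on this problem (Theorem 2). Up to lower-order factors, *the true amplification is the square root of the one given by a Gronwall argument*. Our third contribution is to determine, up to constants, for how many steps *any* first-order method can predict changes in test loss (Theorem 3).

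The proofs borrow several ideas. The reduction to a scalar process is a state evolution for fresh batches, as in [CPT23]. Tracking the correlation of two copies comes from the theory of random networks [SCS88, P+16]. Its Hermite form appears in [DFS16], and its reading as a branching process in [LT22]. Our treatment of momentum in Lemma 2 resembles [DBBU22]. The new steps are to show that Adam sustains a non-linear response to its own sampling noise uniformly in time, and to identify the source of the $t^2$ exponent.

## 2 Definition of the training problem and Notation

Inputs are $z\sim\mathcal N(0,I_N)$ and labels are $\langle z,\theta^*\rangle$, so the loss on an example is $l_z(\theta)=\frac12\langle z,\theta-\theta^*\rangle^2$. Step $t$ uses a fresh batch of $B$ examples, with mean loss $L_t$. We split the first batch into halves with mean losses $L^\pm$ and perturb their mixture weights:

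$$\mathcal L_0(\theta,\varepsilon)=\tfrac{1+\varepsilon}2L^+(\theta)+\tfrac{1-\varepsilon}2L^-(\theta),\qquad \mathcal L_t(\theta,\varepsilon)=L_t(\theta)\quad(t\ge1),$$

where $|\varepsilon|\le1$. Training is *deterministic*: all runs share their batches and their starting point.

With $g_t=\nabla_\theta\mathcal L_t(\theta_{\varepsilon,t},\varepsilon)$, Adam performs the coordinate-wise update

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\quad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\quad \theta_{\varepsilon,t+1}=\theta_{\varepsilon,t}-\frac{\eta\,m_t}{\sqrt{v_t}+\tau}.$$

Here $0\le\beta_1<\sqrt{\beta_2}<1$ and $\tau\ge0$. We continue from a checkpoint and therefore omit bias correction. At the checkpoint, the coordinates of $(\theta_{\rm init}-\theta^*)/\eta$ are independent $\mathcal N(0,r_0^2)$, $m_{-1}=0$ and $v_{-1}=\eta^2v_{\rm init}$, for arbitrary $r_0,v_{\rm init}>0$. The unit $\eta$ is natural because the error stays at this scale forever (Lemma 2).

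We let $N,B\to\infty$ with $N/B=\alpha\in(0,\infty)$, and assume throughout that

$$\nu:=\frac\tau\eta\ \le\ \bar\nu\ <\ \frac12\Big(\alpha+\frac{1-\beta_1}{1+\beta_1}\Big). \tag{2}$$

The right-hand side is the threshold below which Adam, linearised at $\theta^*$, is unstable in mean square. Positive constants $c,C,\lambda$ depend only on $\alpha,\beta_1,\beta_2,\bar\nu,r_0,v_{\rm init}$ and on any subscript they carry. *Given these, they do not depend on $\eta,\tau,\varepsilon$ or $t$.*

For $t\ge1$ we study three limits in probability, whose existence is shown in the Appendix. The first two are the divergence and the cosine between the errors:

$$\delta_t(\varepsilon,\varepsilon')=\lim\frac{\|\theta_{\varepsilon,t}-\theta_{\varepsilon',t}\|}{\eta\sqrt N},\qquad \chi_t(\varepsilon,\varepsilon')=\lim\cos\angle\big(\theta_{\varepsilon,t}-\theta^*,\ \theta_{\varepsilon',t}-\theta^*\big).$$

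The third measures predictive power by a Pearson correlation, as in [SFTZ23]. Fix the training data and the checkpoint, and draw a test point $z$ and a uniform $\varepsilon\in[-\bar\varepsilon,\bar\varepsilon]$. Set

$$\rho_t(\bar\varepsilon)=\lim\ \sup_I\ \mathrm{Corr}_{\varepsilon,z}\big(\varepsilon I(z),\ l_z(\theta_{\varepsilon,t})-l_z(\theta_{0,t})\big).$$

The supremum is over all square-integrable scores $I$, which may depend on the training data and on all the runs. Thus $\rho_t$ bounds Hessian-based IF, TracIn and exact differentiation at once.

## 3 Problematic assumptions in passing from SGD to Adam

### 3.1 Problematic Assumption #1: A convex problem is safe

For SGD, our problem is as favourable to IF as one could hope.

**Proposition 1.** *Replace Adam by SGD, with or without momentum and with any positive learning rates. Then $\rho_t(\bar\varepsilon)\ge1-\bar\varepsilon^2$ for every $t\ge1$.*

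If Adam is viewed as SGD with a slowly varying pre-conditioner, one would expect the same conclusion for it. Section 4.1 shows that this is false for every $\beta_2<1$.

### 3.2 Problematic Assumption #2: The integrated learning rate controls divergence

Adam's denominator can shrink by a factor $\sqrt{\beta_2}$ at each step until it reaches $\tau$. Define

$$\Lambda_j=\min\{\beta_2^{-j/2},\ 2+\eta/\tau\},\qquad G_t=\prod_{j=0}^{t-1}\Lambda_j,$$

with $\eta/0=\infty$. Multiplying Lipschitz constants gives $\delta_t(\varepsilon,0)\le C^tG_t|\varepsilon|$, which is far weaker than (1). Since the denominator is rarely small, one might hope to remove $G_t$. Section 4.2 shows that only a square root can be gained.

### 3.3 Problematic Assumption #3: A better score can prevent fading

TracIn and its pre-conditioned variant only approximate the derivative of training, so their failure could be an approximation error. Section 4.3 rules out every other score as well.

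## 4 Resolving the problematic assumptions

*All proofs are deferred to the Appendix.*

### 4.1 Assumption #1 fails because Adam is chaotic

**Theorem 1.** *For all $\varepsilon\ne\varepsilon'$ and $t\ge1$,*

$$\delta_t(\varepsilon,\varepsilon')\ge c\min\{1,\ |\varepsilon-\varepsilon'|e^{\lambda t}\}.$$

*Moreover, $\chi_t(\varepsilon,\varepsilon')\to0$ as $t\to\infty$.*

The mechanism is a feedback loop. On a shared batch, the gradient noises of two runs are exactly as correlated as their current errors. The future errors are in turn functions of these noises. A linear function preserves Gaussian correlation, whereas a centred non-linear function strictly reduces it. Adam's steps are bounded, so its response is non-linear, and correlation is lost on each pass around the loop.

### 4.2 Assumption #2 fails, and Gronwall is sharp up to a square root

**Theorem 2.** *For all $t\ge1$ and all $\varepsilon,\varepsilon'$,*

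$$\delta_t(\varepsilon,\varepsilon')\le C^t\,G_t^{1/2}\,|\varepsilon-\varepsilon'|.$$

*For every $\gamma\in(0,1)$, if $|\varepsilon-\varepsilon'|\le1/G_t$, then*

$$\delta_t(\varepsilon,\varepsilon')\ge c_\gamma^{\,t}\,G_t^{(1-\gamma)/2}\,|\varepsilon-\varepsilon'|.$$

This growth comes from coordinates whose gradients happen to stay small for $t$ consecutive steps. Roughly a fraction $1/G_t$ of the coordinates do so, and each amplifies the perturbation by roughly $G_t$. Their contribution to the *squared* divergence is therefore $G_t$.

### 4.3 Assumption #3 fails after a sharply determined number of steps

For $0<\bar\varepsilon\le1/e$, let

$$T(\bar\varepsilon)=\sqrt{\log(1/\bar\varepsilon)}+\frac{\log(1/\bar\varepsilon)}{\log(2+\eta/\tau)}.$$

**Theorem 3.** *If $1\le t\le cT(\bar\varepsilon)$, then $\rho_t(\bar\varepsilon)\ge1-C\sqrt{\bar\varepsilon}$. For every $\gamma>0$, if $t\ge C_\gamma T(\bar\varepsilon)$, then $\rho_t(\bar\varepsilon)\le\gamma$.*

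The three theorems have the following consequences.

> 1. The optimizer alone can make influence fade, even with a convex loss and deterministic training.
> 2. Under Adam, the relevant clock can be the number of steps. At a fixed integrated learning rate $S$, the amplification is at least $ce^{\lambda S/\eta}$ until it saturates.
> 3. After the horizon of Theorem 3, computing the derivative of training exactly does not help.

## 5 Illustrating the Theory

Take the defaults $\beta_1=0.9$, $\beta_2=0.999$, $\tau=10^{-8}$, and let $B=4N$. The batch losses $L_t$ are then strongly convex, with limiting condition number 9. Condition (2) covers every $\eta\ge6.7\times10^{-8}$.

The table summarises the regimes. In its middle row, $t$ and $1/\bar\varepsilon$ tend to infinity first, and then $\eta/\tau$ does.

| Optimizer | Amplification after $t$ steps | Steps for which IF can work |
|---|---|---|
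| SGD, with or without momentum | at most 1, relative to the current error | unlimited |
| Adam, $\tau>0$ | $(\eta/\tau)^{(1/2+o(1))t}$ | $\Theta\big(\log(1/\bar\varepsilon)/\log(\eta/\tau)\big)$ |
| Adam, $\tau=0$ | $\beta_2^{-(1+o(1))t^2/8}$ | $\Theta\big(\sqrt{\log(1/\bar\varepsilon)}\big)$ |

Although rare coordinates matter, the dimension need not be enormous relative to the perturbation. For $t=O(T(\bar\varepsilon))$, the finite-dimensional error in Lemma 1 is at most $\bar\varepsilon^{-O(1)}N^{-1/4}$. A dimension polynomial in $1/\bar\varepsilon$ therefore suffices.

## 6 Limitations

We use isotropic Gaussian inputs, noiseless labels, fresh batches proportional to the dimension, and a constant learning rate. We do not prove that a Lyapunov exponent is positive at fixed $N$, and we make no claim when (2) fails. The results concern individual test losses and do not say that the average test loss is unpredictable.

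Our constants are not explicit. For $\beta_2$ near 1, the factor $G_t$ dominates $C^t$ only after many steps. The theorems agree qualitatively with the comparison of Adam and SGD in [SFTZ23], but they do not predict the rates measured on BERT.

## 7 Conclusions

We asked how far the divergence bound (1) extends to Adam. On least squares, Adam is chaotic once its linearisation at the minimiser is mean-square unstable, and the sharp amplification is essentially the square root of the Gronwall factor. This determines the order of the horizon of the best first-order influence method, on a problem where SGD has no such horizon.

# Appendix

## A Reduction to a scalar process

Divide $\theta-\theta^*$, $g$, $m$ and $\sqrt v$ by $\eta$. One coordinate of the error then obeys

$$x_{t+1}=x_t-u_t,\qquad u_t=\frac{m_t}{w_t+\nu},\qquad w_t=\sqrt{v_t}.$$

Put $q=\beta_1/\sqrt{\beta_2}<1$ and $U=(1-\beta_1)/\big((1-q)\sqrt{1-\beta_2}\big)$. Every step preserves the inequality $|m|\le Uw$. For any sequence of gradients,

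$$|u_t|\le U,\qquad |g_{t-j}|\le C\beta_2^{-j/2}w_t,\qquad w_t+\nu\ge c\,(\Lambda_t^{-1}+|g_t|). \tag{3}$$

Differentiating in $(g_0,\dots,g_t)$, we have $\|\nabla m_t\|,\|\nabla w_t\|\le1$ and $\|\nabla^2w_t\|\le1/w_t$. Hence

$$\|\nabla u_t\|\le\frac C{w_t+\nu},\qquad\|\nabla^2u_t\|\le\frac C{(w_t+\nu)^2}. \tag{4}$$

For two trajectories, let $e_t=|x_t-x_t'|+|m_{t-1}-m'_{t-1}|+|w_{t-1}-w'_{t-1}|$. Since $|u-u'|\le(|m-m'|+U|w-w'|)/(w+\nu)$,

$$e_{t+1}\le C\Big(1+\frac1{w_t+\nu}\Big)\big(e_t+|g_t-g_t'|\big). \tag{5}$$

The **scalar process** runs this recursion for finitely many values of $\varepsilon$, from a common $x_0\sim\mathcal N(0,r_0^2)$, with $g_t^\varepsilon=x_t^\varepsilon+n_t^\varepsilon$. The noises are centred, jointly Gaussian, independent across steps and independent of $x_0$. Writing $Q_t(\varepsilon,\varepsilon')=\mathbb E\,x_t^\varepsilon x_t^{\varepsilon'}$, their covariances are

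$$\mathbb E\,n_0^\varepsilon n_0^{\varepsilon'}=\alpha r_0^2(1+\varepsilon\varepsilon'),\qquad\mathbb E\,n_t^\varepsilon n_t^{\varepsilon'}=\alpha Q_t(\varepsilon,\varepsilon')\quad(t\ge1). \tag{6}$$

**Lemma 1.** *Let $X_t\in\mathbb R^{N\times2}$ contain the rescaled errors of two runs. It can be coupled to a matrix $\bar X_t$, whose rows are independent copies of the scalar process, so that*

$$\big(N^{-1}\mathbb E\|X_t-\bar X_t\|_F^2\big)^{1/2}\le C^tG_tN^{-1/4}.$$

*Proof.* Set $\bar X_0=X_0$. At a step $t\ge1$, let $Z\in\mathbb R^{B\times N}$ be the batch and $H=Z^\top Z/B$, so the true gradients are $HX_t$. Take polar decompositions $\bar X_t=\sqrt N\,O\hat Q^{1/2}$ and $ZO=\sqrt B\,VW^{1/2}$, where $O,V$ have two orthonormal columns. With $P=I-OO^\top$,

$$HO=OW+B^{-1/2}PZ^\top V\,W^{1/2}.$$

Given the past, $ZP$ is independent of $ZO$. We can therefore write $PZ^\top V=P\Gamma$, where $\Gamma\in\mathbb R^{N\times2}$ is standard Gaussian and independent of $W$ and of the past. As $\mathbb E\|W-I\|_F^2\le C/N$, it follows that, conditionally on the past,

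$$\mathbb E\|HO-O-B^{-1/2}\Gamma\|_F^2\le C/N.$$

Drive $\bar X$ with the noise $\sqrt\alpha\,\Gamma Q_t^{1/2}$, viewing $Q_t$ as a $2\times2$ matrix. Its rows then have the required law. The matrix $\hat Q$ is the empirical version of $Q_t$, and $|x_t|\le|x_0|+Ut$, so

$$\mathbb E\|\hat Q^{1/2}-Q_t^{1/2}\|^2\le\mathbb E\|\hat Q-Q_t\|\le C(1+t)^2N^{-1/2}.$$

Thus the gradients driving $\bar X$ differ from $H\bar X_t$ by at most $C(1+t)N^{-1/4}$ in root mean square. At $t=0$, use the same construction for each half-batch and the common initial column. This gives the first covariance in (6).

Finally, $\mathbb E\|H(X_t-\bar X_t)\|_F^2\le C\,\mathbb E\|X_t-\bar X_t\|_F^2$. By (3) and (5), the root mean square $E_t$ of $e_t$ satisfies $E_{t+1}\le C\Lambda_t\big(E_t+(1+t)N^{-1/4}\big)$, with $E_0=0$. ∎

Normalised inner products of errors therefore converge to $Q_t$. In particular, $\delta_t^2=\mathbb E(x_t^\varepsilon-x_t^{\varepsilon'})^2$. By symmetry $\mathbb Ex_t^\varepsilon=0$, so $\chi_t$ is the correlation of $x_t^\varepsilon$ and $x_t^{\varepsilon'}$.

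## B Three properties of a single run

Fix $\varepsilon$. Write $r_t^2=\mathbb Ex_t^2$ and $\sigma_t^2=\mathbb En_t^2\in[\alpha r_t^2,2\alpha r_t^2]$. Let $\mathcal F_t$ be generated by $x_0,n_0,\dots,n_{t-1}$.

**Lemma 2 (the error neither grows nor vanishes).** *For all $t$, we have $\mathbb Ex_t^4\le C$, $\mathbb Ev_t\le C$ and $r_t\ge c$.*

*Proof of the upper bounds.* Let $V(x)=\cosh(\mu x)$ and $M_t=\mathbb EV(x_t)$. We take $\mu\le\mu_0\le1$, where $\max(q,\beta_2)e^{2\mu_0U}<1$. Constants below do not depend on $\mu$. We use $V(x+y)\le e^{\mu|y|}V(x)$, which gives $M_{t-j}\le e^{\mu Uj}M_t$. By Taylor's theorem,

$$M_{t+1}\le(1+C\mu^2)M_t-(1-\beta_1)\sum_{j=0}^t\beta_1^jT_j,\qquad T_j=\mathbb E\frac{V'(x_t)\,g_{t-j}}{w_t+\nu}. \tag{7}$$

*Terms with $j\ge1$.* Put $s=t-j$. By (3), replacing $V'(x_t)$ by $V'(x_s)$ changes $T_j$ by at most $C\mu^2j\beta_2^{-j/2}e^{2\mu Uj}M_t$.

Next define $\tilde w$ like $w_t$, but with $g_i$ replaced by $x_s+n_i$ for $s\le i\le t$. Then $|\tilde w-w_t|\le Uj$. Since $|V'(x)|\le\mu^2|x|V(x)$, replacing $w_t$ by $\tilde w$ costs at most

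$$C\mu^2j\beta_2^{-j/2}\,\mathbb E\big[V(x_s)|x_s|/\tilde w\big].$$

Every centred Gaussian $n$ satisfies $\mathbb P(|x+n|\le y|x|)\le Cy$ for $x\neq0$. Also $\tilde w^2\ge c\big((x_s+n_t)^2+(x_s+n_{t-1})^2\big)$. Hence $\mathbb P(|x_s|/\tilde w>y\mid\mathcal F_s)\le C/y^2$, and the last expectation is at most $CM_s$.

After both replacements the term is non-negative. Indeed, given $\mathcal F_s$ and $n_{s+1},\dots,n_t$, the ratio $g_s/(\tilde w+\nu)$ is an odd increasing function of $g_s$, so its mean has the sign of $x_s$. Summing over $j$ gives $\sum_{j\ge1}\beta_1^jT_j\ge-C\mu^2M_t$.

*The term $j=0$.* Let $\psi(g)=g/\big(\sqrt{\beta_2v_{t-1}+(1-\beta_2)g^2}+\nu\big)$. For $x>0$, pair $g$ with $-g$ and keep only $g\ge b=(x+\sigma_t)/2$. This gives

$$\mathbb E_{n_t}\psi(x+n_t)\ge\psi(b)\,\mathbb P(|n_t-b|<x)\ge\frac{cx}{x+\sigma_t+w_{t-1}+\nu}. \tag{8}$$

The case $x<0$ is symmetric. We have $w_{t-1}\le|x_t|+C+Y$, where $Y^2=\sum_{j=1}^t\beta_2^{j-1}n_{t-j}^2$. Since $n_{t-j}$ is independent of $x_{t-j}$ and $r_{t-j}\le r_t+Uj$,

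$$\mathbb E[V(x_t)Y^2]\le C\sum_j\beta_2^je^{2\mu Uj}(r_t+Uj)^2M_t\le C(1+r_t)^2M_t.$$

For a large constant $K$, the event $Y>K(1+r_t)$ therefore contributes at most $M_t/4$ to $M_t$.

Jensen's inequality gives $V(r_t/2)\le\sqrt{V(r_t)}\le\sqrt{M_t}$. So the event $|x_t|<\max(1/\mu,r_t/2)$ contributes at most $M_t/4+3$.

Outside these two events, the bound (8) at $x=|x_t|$ is at least $c$, and $|V'(x_t)|\ge c\mu V(x_t)$. Thus $T_0\ge c\mu(M_t/2-3)$, and (7) becomes

$$M_{t+1}\le(1-c\mu+C\mu^2)M_t+C\mu.$$

A small fixed $\mu$ gives $\sup_tM_t\le C$, which implies both upper bounds.

*Proof of the lower bound.* Let $\omega_t^2=\mathbb Ev_{t-1}$. The event $\{|x_t|\le2r_t,\ w_{t-1}\le2\omega_t\}$ has probability at least $1/2$. On it, the conditional density of $g_t$ is at least $c/\sigma_t$ on $\pm[\sigma_t,2\sigma_t]$. As a function of $g_t$, the step satisfies $u_t(g)-u_t(-g)=2(1-\beta_1)\psi(g)$. Hence, on this event,

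$$\mathrm{Var}(u_t\mid\mathcal F_t)\ge\frac{c\,r_t^2}{(r_t+\omega_t+\nu)^2}. \tag{9}$$

It follows that

$$r_{t+1}\ge\frac{c_0\,r_t}{r_t+\omega_t+\nu}\ge c_1r_t,\qquad c_1\in(0,1). \tag{10}$$

We claim that there are constants $J$ and $\varrho>0$ with the following property. If $t\ge2J$ and $r_s\le\varrho$ for $t-2J\le s<t$, then $r_t\ge\min_{t-J\le s<t}r_s$. Together with (10), this gives $r_t\ge c_1^{2J}\min(\varrho,r_0)$ by induction.

Under the hypothesis of the claim, $\omega_s^2\le C(\beta_2^J+\varrho^2)$ for $t-J\le s\le t$, and this can be made arbitrarily small. If $\nu\le c_0/3$, the claim follows from (10).

Otherwise $\nu\in[c_0/3,\bar\nu]$. The linearised update $u_t=m_t/\nu$ is the autoregression

$$x_{t+1}=(1+\beta_1-b)x_t-\beta_1x_{t-1}-b\,n_t,\qquad b=(1-\beta_1)/\nu.$$

By the AR(2) variance formula, its impulse response $(\phi_j)$ satisfies

$$\sum_{j\ge1}\phi_j^2=\Big(2\nu-\frac{1-\beta_1}{1+\beta_1}\Big)^{-1}$$

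when the bracket is positive, and the sum is infinite otherwise. So (2) gives $\alpha\sum_j\phi_j^2>1$. By compactness in $\nu$, some constant $J_0$ satisfies $\alpha\sum_{j\le J_0}\phi_j^2\ge1+c$.

In this range of $\nu$, Adam has $\|\nabla u_s\|\le C$ and $\|\nabla u_s-\nabla m_s/\nu\|\le Cw_s$. Thus, for $j\le J_0$,

$$\Big|\frac{\partial x_t}{\partial n_{t-j}}-\phi_j\Big|\le C\sum_{s=t-j}^{t-1}w_s.$$

Take $J\ge J_0$ large and $\varrho$ small. Bessel's inequality and Gaussian integration by parts then give

$$r_t^2\ge\sum_{j\le J_0}\sigma_{t-j}^2\Big(\mathbb E\frac{\partial x_t}{\partial n_{t-j}}\Big)^2\ge\min_{t-J\le s<t}r_s^2.\qquad∎$$

**Lemma 3 (the response is non-linear).** *The $L^2$ distance from $x_{t+1}$ to the variables $a+b\,n_t$, with $a,b$ measurable for $\mathcal F_t$, is at least $c$.*

*Proof.* Condition on $\mathcal F_t$, within the event used for (9). By Lemma 2, $\mathrm{Var}(u_t)\ge c$. Let $a+bn_t$ be the best affine approximation of $u_t$. If $b^2\sigma_t^2\le\mathrm{Var}(u_t)/2$, the residual carries at least half the variance. Otherwise $|a+bn_t|\ge U+1$ with probability at least $c$, while $|u_t|\le U$. ∎

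**Lemma 4 (the past is forgotten).** *As $J\to\infty$, $\mathbb E\big(\mathbb E[x_{s+J}\mid\mathcal F_s]\big)^2\to0$, uniformly in $s,\varepsilon$ and $\nu$.*

*Proof.* The state $(x_t,m_{t-1},v_{t-1})$ is a time-inhomogeneous Markov chain on $\{|m|\le U\sqrt v\}$. Given $\gamma>0$, Lemma 2 provides a compact set $\mathcal K$ that contains the state with probability at least $1-\gamma$ at each time. From a bounded state, any fixed number of subsequent gradients have a joint density bounded below on bounded sets, because $c\le\sigma_t\le C$. We may therefore treat the gradients as controls.

*Spreading from the origin.* Take three steps from the state $0$ with gradients $(1,0,0)$. Near this point, the final state is smooth in the initial state, the gradients and $\nu$. At this point, the final $v$ has non-zero derivative in the first gradient and zero derivative in the other two. If $\kappa_i$ is the value of $1/(w+\nu)$ at step $i$, the Jacobian of the final $(x,m)$ in the last two gradients is

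$$(1-\beta_1)\begin{pmatrix}-\kappa_2-\beta_1\kappa_3&-\kappa_3\\ \beta_1&1\end{pmatrix}.$$

Its determinant is $-(1-\beta_1)^2\kappa_2\ne0$. By the inverse function theorem and compactness in $\nu$, there is a neighbourhood $\mathcal U$ of $0$ from which all three-step laws dominate $c$ times Lebesgue measure on a common ball. The radius of the ball is uniform, and its centre depends only on $\nu$.

*Steering to the origin.* From a state in $\mathcal K$, apply the gradient $1$, then $k$ gradients equal to $a\in[-1,1]$, then $k$ zeros. For $a=\pm1$, the steps in the middle phase tend to $\pm1/(1+\nu)$. The last phase moves $x$ by at most $U/(1-q)$. For large $k$, the final $x$ therefore has opposite signs at $a=1$ and $a=-1$, and so vanishes for some $a$. The final $m$ and $v$ tend to zero with $k$, uniformly on $\mathcal K$. By uniform continuity, all controls within a fixed distance of this one end in $\mathcal U$.

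*Coupling.* We conclude that, over a block of $2k+4$ steps, the transition laws from all states in $\mathcal K$ share a component of mass $c_\gamma$. Start two copies $x,x'$ from independent draws of the state at time $s$. In each block that both begin in $\mathcal K$, merge them with probability $c_\gamma$. The probability $p_i$ of not having merged after $i$ blocks satisfies $p_{i+1}\le p_i-c_\gamma(p_i-2\gamma)$, so it eventually falls below $3\gamma$. For large $J$, using $\mathbb Ex_{s+J}=0$ and the fourth-moment bound,

$$2\,\mathbb E\big(\mathbb E[x_{s+J}\mid\mathcal F_s]\big)^2\le\mathbb E(x_{s+J}-x'_{s+J})^2\le C\sqrt\gamma.\qquad∎$$

## C Proof of Theorem 1

Fix $\varepsilon\neq\varepsilon'$. By (6), $\chi_t$ is also the correlation of the two noises at step $t\ge1$. Let $\chi_0$ be their correlation at step $0$, and put $d_t=1-|\chi_t|$. From (6) and Lemma 2,

$$d_0\ge(\varepsilon-\varepsilon')^2/8,\qquad\delta_t^2\ge c\,d_t\quad(t\ge1). \tag{11}$$

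Expand each run in orthonormal Hermite polynomials of its own normalised noises $\xi_s=n_s/\sigma_s$:

$$x_t=\sum_{k\in\mathbb N^t}A_k(x_0)\prod_{s<t}\mathrm{He}_{k_s}(\xi_s).$$

The weights $\pi(k)=\mathbb EA_k^2/r_t^2$ form a probability distribution. Let $\pi'$ be its analogue for the other run, and let $\bar\pi=(\pi+\pi')/2$.

Standard Gaussians with correlation $\chi$ satisfy $\mathbb E\,\mathrm{He}_i(\xi)\mathrm{He}_j(\xi')=\chi^i\mathbf 1_{i=j}$. By Cauchy–Schwarz, $|\chi_t|\le\sum_k\sqrt{\pi(k)\pi'(k)}\prod_s|\chi_s|^{k_s}$. Therefore

$$d_t\ge\mathbb E_{k\sim\bar\pi}\Big[1-\prod_{s<t}(1-d_s)^{k_s}\Big]. \tag{12}$$

Lemmas 2 and 3 give $\bar\pi(k_{t-1}\ge2)\ge p$ for a constant $p\in(0,1)$. In particular,

$$d_t\ge p\,d_{t-1}. \tag{13}$$

Fix $\gamma\in(0,1)$. For $t\ge J$, let $K=\sum_{t-J\le s<t}k_s$. Since $\pi(K=0)=\mathbb E(\mathbb E[x_t\mid\mathcal F_{t-J}])^2/r_t^2$, Lemma 4 lets us choose $J=J_\gamma$ with $\bar\pi(K=0)\le p\gamma/2$.

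Suppose that $d\le1-\gamma$ and that $d_s\ge d$ for $t-J\le s<t$. We have

$$1-(1-d)^K\ge d\,\mathbf 1_{K\ge1}+d(1-d)\mathbf 1_{K\ge2}.$$

So (12) gives

$$d_t\ge(1-p\gamma/2)\,d+p\,d(1-d)\ge(1+p\gamma/2)\,d.$$

By induction, the same bound holds at every later time. Each further block of $J$ steps thus improves the lower bound by a factor $1+p\gamma/2$, until it reaches $1-\gamma$. Using (13) for the first block, we obtain, for all $s,t\ge0$,

$$d_{s+t}\ge\min\{1-\gamma,\ c_\gamma\,d_s\,e^{\lambda_\gamma t}\}. \tag{14}$$

With (11), the choice $\gamma=1/2$ proves the divergence bound. Since $\gamma$ is arbitrary, $\chi_t\to0$. ∎

## D Proof of Theorem 2

### D.1 Upper bound

Write $a_j=1/\Lambda_j$ and $\Delta n_t=n_t^\varepsilon-n_t^{\varepsilon'}$. By (3) and (5),

$$e_{t+1}^2\le C\big(1+(a_t+|g_t|)^{-2}\big)\big(e_t^2+\Delta n_t^2\big),$$

where $g_t=x_t+\sigma_t\xi_t$ belongs to the first run. Condition on the past of both runs. Since $\sigma_t\ge c$ and $(1+y^2)e^{-y^2/2}$ is bounded,

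$$\mathbb E\frac{1+\xi_t^2}{(a_t+|g_t|)^2}\le C\int\frac{dg}{(a_t+|g|)^2}\le C\Lambda_t.$$

Gaussian regression gives $\mathbb E[\Delta n_t^2\mid\xi_t]\le(1+\xi_t^2)\,\mathbb E\Delta n_t^2$. Hence

$$\mathbb Ee_{t+1}^2\le C\Lambda_t\big(\mathbb Ee_t^2+\mathbb E\Delta n_t^2\big).$$

By (6), $\mathbb E\Delta n_0^2=\alpha r_0^2(\varepsilon-\varepsilon')^2$, and $\mathbb E\Delta n_t^2\le\alpha\,\mathbb Ee_t^2$ for $t\ge1$. Iterating from $e_0=0$ gives $\delta_t^2\le C^tG_t(\varepsilon-\varepsilon')^2$.

### D.2 Lower bound

The lower bound follows from (11) and the next lemma with $s=0$.

**Lemma 5.** *For $\gamma\in(0,1)$, $s\ge0$ and $t\ge1$,*

$$d_{s+t}\ge c_\gamma^{\,t}\,G_t^{1-\gamma}\min\{d_s,\ G_t^{-2}\}.$$

*Proof.* Constants may depend on $\gamma$. It suffices to prove the bound with exponent $1-3\gamma$.

*Step 1: perturbing a single noise.* Let $i<s+t$ and $0\le d\le d_i$. In the first run, replace $\xi_i$ by $\hat\xi_i=(1-d)\xi_i+\sqrt{2d-d^2}\,\zeta$, where $\zeta$ is an independent standard Gaussian. Keep all other noises fixed, and call the result $\hat x$. By (12),

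$$d_{s+t}\ge\tfrac12\,\mathbb E_{k\sim\pi}\big[1-(1-d)^{k_i}\big]=\frac{\mathbb E(x_{s+t}-\hat x_{s+t})^2}{4r_{s+t}^2}. \tag{15}$$

From now on, we index the variables of this run from time $s$, writing $x_j$ for $x_{s+j}$, and so on.

*Step 2: quiet trajectories amplify.* Choose $C_0$ so that $|x_0|,v_{-1}\le C_0$ with probability at least $1/2$. Let $b_j=\vartheta a_j^{1+\gamma}$, with $\vartheta\le1$ to be fixed. Call a trajectory *quiet* if

$$|x_0|,v_{-1}\le C_0,\qquad g_0\in[1,2],\qquad|g_j|\le b_j\quad(1\le j<t).$$

On a quiet trajectory,

$$c\beta_2^j\le v_j\le C\beta_2^j+\sum_{i\le j}\beta_2^{j-i}\big(\beta_2^{(1+\gamma)i}+\nu^2\big)\le Ca_j^2.$$

Thus $ca_j\le w_j+\nu\le Ca_j$, with constants independent of $\vartheta$. For small $\vartheta$, we obtain

$$\frac{\partial u_j}{\partial g_j}\ge\frac{1-\beta_1}{w_j+\nu}-\frac{U|g_j|}{(w_j+\nu)^2}\ge\frac{c_1}{a_j},\qquad\Big|\frac{\partial u_j}{\partial g_i}\Big|\le\frac{C_1}{a_j}\quad(i\le j),$$

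with $c_1\le C_1$. Choose constants $j_0\ge1$ and $\nu_0>0$ such that $a_j\le c_1^2/(16C_1)$ whenever $j\ge j_0$ and $\nu\le\nu_0$. If $t\le j_0$ or $\nu>\nu_0$, then $G_t\le C^t$ and the lemma follows from (13). Assume otherwise.

Let a dot denote the total derivative in $n_{j_0}$. Then $\dot g_j=0$ for $j<j_0$, $\dot g_{j_0}=1$, and $\dot g_j=\dot x_j$ for $j>j_0$. We claim that

$$\sum_{i<j}|\dot g_i|\le\frac{c_1}{2C_1}|\dot g_j|\qquad(j_0\le j\le t).$$

This holds at $j_0$. If it holds at $j<t$, then $c_1|\dot g_j|/(2a_j)\le|\dot u_j|\le2C_1|\dot g_j|/a_j$. Since $\dot g_{j+1}=\dot x_j-\dot u_j$ and $|\dot x_j|\le|\dot g_j|$,

$$\frac{c_1}{4a_j}|\dot g_j|\le|\dot g_{j+1}|\le\frac C{a_j}|\dot g_j|.$$

The left inequality and the choice of $j_0$ give the claim at $j+1$. Multiplying, every quiet trajectory satisfies

$$c^jG_j\le|\dot g_j|\le C^jG_j\qquad(j_0\le j\le t). \tag{16}$$

*Step 3: quiet trajectories are frequent enough.* Let $\Omega$ be the event that the trajectory is quiet and $g_j\in\mathrm{sign}(x_j)\,[0,b_j/2]$ for $1\le j<t$, with $\mathrm{sign}(0)=1$.

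These signs keep $x_j$ bounded. Consider a maximal stretch with $x_j\ge0$, starting at $i\ge1$. Then $x_i\le C_0+U$. The gradients in the stretch are non-negative, so $u_j\ge-Uq^{j-i+1}$, and $x$ rises by at most $U/(1-q)$. Negative stretches are symmetric.

Each successive requirement on $g_j$ therefore has conditional probability at least $cb_j$. Hence

$$\mathbb P(\Omega)\ge c^tG_t^{-1-\gamma}.$$

*Step 4: a finite perturbation.* Apply Step 1 at time $s+j_0$, with $d=\min\{d_{s+j_0},\ c_2^tG_t^{-2-2\gamma}\}$ and $c_2$ small. On $\Omega$, we have $|\xi_{j_0}|\le C$. With conditional probability at least $c$, the variable $\zeta$ has modulus in $[1,2]$ and sign opposite to $\xi_{j_0}$. In that case,

$$c\sqrt d\le|\hat n_{j_0}-n_{j_0}|\le C\sqrt d.$$

Move $n_{j_0}$ continuously to $\hat n_{j_0}$. While the trajectory is quiet, (16) shows that $g_j$ has moved by at most $C^{t+1}G_j\sqrt d$. For $j<t$, we have $G_jG_t^{-1-\gamma}\le a_j^{1+\gamma}$. The movement is thus less than $b_j/2$ when $c_2$ is small, and the trajectory stays quiet throughout.

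By (16), $\dot x_t$ keeps its sign along this path, so $|x_t-\hat x_t|\ge c^tG_t\sqrt d$. Now (15) and (13) give

$$d_{s+t}\ge c^tG_t^{1-\gamma}d\ge c^tG_t^{1-3\gamma}\min\{d_s,G_t^{-2}\}.\qquad∎$$

## E Proof of Theorem 3

Over the test point, $y_\varepsilon=\langle z,\theta_{\varepsilon,t}-\theta^*\rangle/(\eta\sqrt N)$ is a centred Gaussian process whose covariance tends to $Q_t$. The loss change is proportional to $\Delta=y_\varepsilon^2-y_0^2$. By Cauchy–Schwarz, the best score is $I=\mathbb E_\varepsilon[\varepsilon\Delta]$.

The moments needed to evaluate its correlation are integrals over $\varepsilon,\varepsilon'$ of polynomials in the covariances. They converge by Lemma 1, with domination supplied by $|x_t|\le|x_0|+Ut$. By (6), $Q_t(\varepsilon,\varepsilon)$ is even in $\varepsilon$. The Gaussian fourth-moment formula therefore gives, for independent uniform $\varepsilon,\varepsilon'$,

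$$\rho_t^2=\frac{2\,\mathbb E[\varepsilon\varepsilon'Q_t(\varepsilon,\varepsilon')^2]}{\mathbb E[\varepsilon^2]\,\mathrm{Var}\,\Delta},\qquad\mathrm{Var}\,\Delta\ge c\,\mathbb E\big[1-\chi_t(\varepsilon,0)^2\big]>0. \tag{17}$$

### E.1 Before the horizon

For a quantity $f^\varepsilon$, let $Df=f^\varepsilon-f^0-(\varepsilon/\bar\varepsilon)(f^{\bar\varepsilon}-f^0)$.

Gaussian $L^4$ and $L^2$ norms are comparable, so (3), (5) and (6) give $\|g_t^\varepsilon-g_t^0\|_4\le C^{t+1}G_t\bar\varepsilon$. By (6), $Dg_0=0$ and $\|Dg_s\|_2=\sqrt{1+\alpha}\,\|Dx_s\|_2$ for $s\ge1$. Taylor's theorem and (4) give

$$\|Du_t\|_2\le C\Lambda_t\sum_{s\le t}\|Dx_s\|_2+C^{t+1}G_{t+1}^2\bar\varepsilon^2.$$

By induction, $\sum_{s\le t}\|Dx_s\|_2\le C^tG_t^2\bar\varepsilon^2$. Now write

$$\Delta=\varepsilon\,\frac{2y_0(y_{\bar\varepsilon}-y_0)}{\bar\varepsilon}+\Big[2y_0\,Dy+(y_\varepsilon-y_0)^2\Big].$$

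Centred jointly Gaussian variables satisfy $\|a\|_2\|b\|_2\le\|ab\|_2\le\sqrt3\,\|a\|_2\|b\|_2$. The first term has the form $\varepsilon I(z)$, and its limiting norm is at least $c\bar\varepsilon$ by Lemma 2 and Theorem 1. The limiting norm of the bracket is at most $C^tG_t^2\bar\varepsilon^2$. Hence

$$\rho_t\ge1-C^tG_t^2\,\bar\varepsilon.$$

Finally, $\log G_t\le\min\{Ct^2,\ t\log(2+1/\nu)\}$. For $t\le cT(\bar\varepsilon)$ with $c$ small, this gives $C^tG_t^2\le\bar\varepsilon^{-1/2}$, which proves the first assertion.

### E.2 After the horizon

Let $h(\ell)=\sqrt\ell+\ell/\log(2+1/\nu)$. We claim that, for $\ell\ge1$ and $\gamma\in(0,1)$,

$$d_0\ge e^{-2\ell}\quad\Longrightarrow\quad d_t\ge1-\gamma\ \text{ for all }t\ge C_\gamma h(\ell). \tag{18}$$

Let $\ell_0$ be a large constant and $\nu_1$ a small one. If $\nu>\nu_1$, then $h(\ell)\ge c\ell$, and (18) follows from (14).

Suppose that $\nu\le\nu_1$ and that $d_s\ge e^{-2\ell}$ for some $\ell\ge\ell_0$. Let $t$ be the largest integer with $G_t\le e^\ell$, so that $t\ge3$. Since $\log G_t\ge c\min\{t^2,\ t\log(2+1/\nu)\}$, we have $t\le Ch(\ell)$.

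The function $j\mapsto\log\Lambda_j$ is concave and vanishes at zero, so $\log G_t\ge\frac{t-1}2\log\Lambda_t$. Thus $G_{t+1}\le G_t^2$, and maximality of $t$ gives $G_t\ge e^{\ell/2}$. Lemma 5 with parameter $1/2$ now yields

$$d_{s+t}\ge e^{-Ch(\ell)}\,e^{\ell/4}\,e^{-2\ell}\ge e^{-2\cdot15\ell/16},$$

provided $\ell_0$ is large enough and $\nu_1$ is small enough. Repeat this step until $\ell<\ell_0$. The total time is at most

$$C\sum_{i\ge0}h\big((15/16)^i\ell\big)\le Ch(\ell).$$

One application of (14) then proves (18).

Take $\gamma\le1/2$. By (11) and (18), once $t\ge C_\gamma T(\bar\varepsilon)$, every pair with $|\varepsilon-\varepsilon'|\ge\gamma\bar\varepsilon$ has $|\chi_t(\varepsilon,\varepsilon')|\le\gamma$. The remaining pairs have probability at most $\gamma$. In (17), the numerator is therefore at most $C\gamma\bar\varepsilon^2$ and the denominator is at least $c\bar\varepsilon^2$, with $c,C$ independent of $\gamma$. So $\rho_t^2\le C\gamma$, and renaming $\gamma$ proves the second assertion. ∎

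## F Proof of Proposition 1

The proof of Lemma 1 applies to a linear update, with Lipschitz constants and moment bounds that may depend on $t$. The scalar process now has the form

$$x_t^\varepsilon=A_tx_0+\sum_{s<t}\phi_{t,s}\,n_s^\varepsilon,$$

with deterministic coefficients and $\phi_{t,t-1}\ne0$. By (6) and induction, $Q_t(\varepsilon,\varepsilon')=R_t+\varepsilon\varepsilon'S_t$ with $0<S_t\le R_t$.

In the limit, $y_\varepsilon=y+\varepsilon y'$, where $y,y'$ are independent Gaussians of variances $R_t,S_t$. So $\Delta=2\varepsilon yy'+\varepsilon^2y'^2$, and the two terms are uncorrelated. The first has the form $\varepsilon I(z)$ and variance $\frac43R_tS_t\bar\varepsilon^2$. The second has variance at most $\frac35S_t^2\bar\varepsilon^4$. Therefore

$$\rho_t\ge\big(1+\tfrac9{20}\bar\varepsilon^2\big)^{-1/2}\ge1-\bar\varepsilon^2.\qquad∎$$
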